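\documentclass[10pt,conference]{IEEEtran}

\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}

\begin{document}

\title{Universal Approximation on an Infinite Strip:\\
An Elementary Proof of the Theorem of Qu and Wang}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Qu and Wang showed that shallow logistic networks are universal
approximators in $L^2(\RR\times[0,1])$. We give a short, direct proof.
A single difference quotient shows that the closed span of the square
integrable ridge functions is stable under multiplication by the bounded
coordinate, and the Weierstrass theorem does the rest. No duality, Fourier
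transform or x-ray transform is needed. The same proof works in
$L^p(\RR\times[0,1]^n)$ for $1<p<\infty$, and we show that the theorem is
false for $p=1$.
\end{abstract}

\section{Introduction}

An option pricing network in the style of Hutchinson, Lo and Poggio
\cite{HLP} has two inputs. One is the ratio of the asset price to the
strike, which is unbounded. The other is the time to maturity, which may be
taken in $[0,1]$. Qu and Wang \cite{QW} trained such a network on the time
value of a call, and observed that this target, divided by the strike, is
square integrable in the Black-Scholes model. They were thus led to the
problem of mean square approximation on the strip
$\Omega=\RR\times[0,1]$.

Let $\phi(t)=1/(1+e^{-t})$, and let $\cS_2(\phi)$ consist of the networks
\begin{align*}
(x,y)\mapsto\sum_{i=1}^{m}t_i\,\phi(u_ix+v_iy+\theta_i)
\end{align*}
with $m\in\NN$ and real parameters. The main theorem of
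\cite{QW}, Theorem~V.2 there, says that $\cS_2(\phi)\cap L^2(\Omega)$ is
dense in $L^2(\Omega)$.

In this paper we derive that theorem from the chain rule:
\begin{align}\label{idea}
\frac{\partial}{\partial a}F(x+ay)=y\,F'(x+ay).
\end{align}
Networks approximate the ridge functions $F(x+ay)$ with $F\in L^2(\RR)$.
The left side of (\ref{idea}) is a limit of linear combinations of ridge
functions. On the right side, $F'$ can be as close as we like to any given
element of $L^2(\RR)$. Hence the closed span of the ridge functions is
stable under multiplication by $y$. It therefore contains $F(x)P(y)$ for
every polynomial $P$, and these products span a dense subspace.

The full proof uses three textbook facts, all valid in $L^p$ for
$1\le p<\infty$. The first is the dominated convergence theorem. The second
is that indicators of bounded intervals, or of bounded boxes in several
variables, span a dense subspace. The third is that polynomials are dense in
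$L^p([0,1]^n)$, by the Weierstrass theorem. No result on neural networks or
ridge functions is assumed.

Section~\ref{related} compares the argument with earlier ones.
Section~\ref{line} contains two computations in one variable. In
Section~\ref{main} we prove the theorem (Theorem~\ref{maintheorem}) and then
treat other dimensions and exponents.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.1}
\caption{Notations}
\centering
\begin{tabular}{ll}
$\Omega$ & $\RR\times[0,1]$, with coordinates $(x,y)$\\
$\phi$ & Logistic function\\
$I_U$ & Indicator of the set $U$\\
$H$, $\chi$ & $I_{(0,\infty)}$ and $I_{(b,c]}$\\
$G_k$, $T_k$ & Approximants, see Lemma~\ref{interval}\\
$\cS_n(\psi)$ & Shallow networks with $n$ inputs and activation $\psi$\\
$F_a$ & The ridge function $F(x+ay)$\\
$\cR$ & Closed linear span of the ridge functions\\
\end{tabular}
\end{table}

\section{Related work}\label{related}

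We know of two earlier proofs of Theorem~\ref{maintheorem}. The original
one \cite{QW} follows Cybenko \cite{Cybenko} in using the Hahn-Banach
theorem to produce a function $h$ that annihilates all square integrable
networks. Tail estimates for differences of sigmoids show that the x-ray
transform of $h$ vanishes. Since $h$ need not be integrable, it is then
truncated. The projection slice theorem, the Plancherel theorem and a
geometric study of the regions near the cuts finally give $\widehat h=0$.
The second proof is that of Wang and Qu \cite{WQ}, who lift density in
$L^p(\RR)$ to density in $L^p(\RR\times[0,1]^n)$ for $2\le p<\infty$
(Theorem~3.1 of the arXiv version). It also goes through duality and
truncation, now with tempered distributions and the Hausdorff-Young theorem,
and it takes the case of one variable from a lemma of Stinchcombe and White.
The proof below has no annihilating function, so there is nothing to
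truncate or transform.

Uniform approximation on noncompact domains is studied by van Nuland
\cite{vN}. It does not control the $L^2$ error on a set of infinite measure.
Hornik's $L^p$ theorem \cite{Hornik} does not apply either, since it
concerns finite measures.

The devices we use have precedents. Steepening a sigmoid into a step is
standard \cite{Cybenko}, and so is the passage from networks to ridge
functions \cite{Pinkus}. Leshno, Lin, Pinkus and Schocken \cite{LLPS}
differentiate with respect to a weight to obtain monomials, and then apply
the Weierstrass theorem on compact sets. A dual form of the idea occurs in
Strichartz's proof of the support theorem for the Radon transform
\cite{Strichartz}. There, varying a line shows that the vanishing of line
integrals survives multiplication by a coordinate. The argument of
\cite{LLPS} does not carry over as it stands, because no nonzero polynomial
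lies in $L^2(\Omega)$. What we add is the observation that one can
differentiate in the weight of the bounded variable alone, and then remove
the resulting derivative of the profile by the second part of
Lemma~\ref{interval}.

\section{Two approximations of an interval}\label{line}

The indicator of an interval is close to a network, and it is also close to
the derivative of a tent function.

\begin{lemma}\label{interval}
Let $b<c$ be real numbers and $\chi=I_{(b,c]}$. For $k\ge1$, set
\begin{align*}
G_k(t)=\phi(k(t-b))-\phi(k(t-c)).
\end{align*}
Let $T_k$ be the function that vanishes outside $[b,c+k]$ and whose graph
joins $(b,0)$, $(c,c-b)$, $(c+k,0)$ by line segments. As $k\to\infty$,
\begin{enumerate}
\item $G_k\to\chi$ in $L^2(\RR)$;
\item $T_k'\to\chi$ in $L^2(\RR)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $H=I_{(0,\infty)}$. We have $\chi(t)=H(t-b)-H(t-c)$ and
$|\phi(t)-H(t)|=1/(1+e^{|t|})\le e^{-|t|}$, so
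\begin{align}\label{err1}
|G_k(t)-\chi(t)|\le e^{-k|t-b|}+e^{-k|t-c|}.
\end{align}
Away from the three corners of $T_k$,
\begin{align}\label{err2}
\chi-T_k'=\frac{c-b}{k}\,I_{(c,c+k)}.
\end{align}
The $L^2$ norms of the right sides are at most $2k^{-1/2}$ and
$(c-b)k^{-1/2}$ respectively.
\end{IEEEproof}

\section{Universal approximation in $L^2(\RR\times[0,1])$}\label{main}

For $F\in L^2(\RR)$ and $a\in\RR$, write $F_a(x,y)=F(x+ay)$. Integrating
first in $x$ gives
\begin{align}\label{iso}
\|F_a\|_{L^2(\Omega)}=\|F\|_{L^2(\RR)}.
\end{align}
Let $\cR$ be the closed linear span in $L^2(\Omega)$ of all these $F_a$. By
(\ref{iso}) and the density of step functions in $L^2(\RR)$, it is also the
closed linear span of the functions $\chi_a$, where $\chi=I_{(b,c]}$, $b<c$
and $a\in\RR$.

\begin{theorem}[Qu and Wang]\label{maintheorem}
For the logistic function $\phi$ and the strip $\Omega=\RR\times[0,1]$,
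\begin{align*}
\overline{\cS_2(\phi)\cap L^2(\Omega)}=L^2(\Omega).
\end{align*}
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: $\cR\subset\overline{\cS_2(\phi)\cap L^2(\Omega)}$.}
Each $(G_k)_a$ is a network with two hidden units. By (\ref{iso}) and
Lemma~\ref{interval}, these networks lie in $L^2(\Omega)$ and converge there
to $\chi_a$. The inclusion follows on taking closed spans.

\emph{Step 2: $y\cR\subset\cR$.}
Fix $a$ and $\chi$, and let $T=T_k$ be one of the tents of
Lemma~\ref{interval}. For $0<\varepsilon\le1$, the function
\begin{align*}
\frac{T_{a+\varepsilon}-T_a}{\varepsilon}(x,y)
=\frac{T(x+ay+\varepsilon y)-T(x+ay)}{\varepsilon}
\end{align*}
belongs to $\cR$. It is bounded by the Lipschitz constant of $T$, and it
vanishes outside a bounded subset of $\Omega$ independent of $\varepsilon$.
As $\varepsilon\to0$, it tends to $yT'(x+ay)$ at every point off three
lines. By dominated convergence it does so in $L^2(\Omega)$, whence
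$y\,(T_k')_a\in\cR$.

Multiplication by $y$ is a bounded operator on $L^2(\Omega)$. Letting
$k\to\infty$, we therefore get $y\chi_a\in\cR$ from (\ref{iso}) and
Lemma~\ref{interval}. Taking closed spans gives $y\cR\subset\cR$.

\emph{Step 3: $\cR=L^2(\Omega)$.}
The space $\cR$ contains $\chi_0(x,y)=\chi(x)$. By Step~2, it contains
$\chi(x)P(y)$ for every polynomial $P$. Polynomials are dense in
$L^2([0,1])$, so $\cR$ contains $\chi(x)I_J(y)$ for every interval
$J\subset[0,1]$. These indicators of rectangles span a dense subspace of
$L^2(\Omega)$. Together with Step~1, this proves the theorem.
\end{IEEEproof}

The remaining two statements are complements, and the proof above does not
depend on them. For $\psi:\RR\to\RR$, let $\cS_n(\psi)$ be the linear span
of the functions $z\mapsto\psi(\langle w,z\rangle+\theta)$ on $\RR^n$, where
$w\in\RR^n$ and $\theta\in\RR$. The same three steps give the lifting
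theorem of \cite{WQ}, with $p>1$ in place of $p\ge2$.

\begin{corollary}[of the proof]\label{lifting}
Let $1<p<\infty$, $n\ge1$ and $U=\RR\times[0,1]^n$. If
$\cS_1(\psi)\cap L^p(\RR)$ is dense in $L^p(\RR)$, then
$\cS_{n+1}(\psi)\cap L^p(U)$ is dense in $L^p(U)$. The hypothesis holds for
$\psi=\phi$.
\end{corollary}

\begin{IEEEproof}
For $F\in L^p(\RR)$ and $a\in\RR^n$, put
$F_a(x,y)=F(x+\langle a,y\rangle)$, and let $\cR$ be the closed span of
these functions in $L^p(U)$. The identity (\ref{iso}) holds for the $L^p$
norms. If $F\in\cS_1(\psi)$ then $F_a\in\cS_{n+1}(\psi)$, so Step~1 follows
from the hypothesis.

The $L^p$ norm of (\ref{err2}) is $(c-b)k^{1/p-1}$, which tends to zero
because $p>1$. Thus Step~2, with $\varepsilon$ added to the $j$th coordinate
of $a$, gives $y_j\cR\subset\cR$ for each $j$. Step~3 then applies with
polynomials in $n$ variables and boxes $J\subset[0,1]^n$.

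Finally, (\ref{err1}) gives $\|G_k-\chi\|_{L^p(\RR)}\le2(2/(pk))^{1/p}$,
which proves the hypothesis for $\phi$.
\end{IEEEproof}

The condition $p>1$ was used only for (\ref{err2}). It cannot be dropped.

\begin{proposition}\label{pone}
$\cS_2(\phi)\cap L^1(\Omega)$ is not dense in $L^1(\Omega)$.
\end{proposition}

\begin{IEEEproof}
Let $\mathcal N\in\cS_2(\phi)\cap L^1(\Omega)$. Using $\phi(-t)=1-\phi(t)$
and collecting the terms free of $x$, write
\begin{align*}
\mathcal N(x,y)=A(y)+\sum_i t_i\,\phi(\lambda_i(x+a_iy+b_i))
\end{align*}
with all $\lambda_i>0$. For almost every $y$, the function
$\mathcal N(\cdot,y)$ is integrable. For such $y$ its limits at $-\infty$
and $+\infty$ are zero, so $A(y)=0$ and $\sum_it_i=0$. The function $\phi-H$
is integrable and odd away from the origin, so it has integral zero. Hence
\begin{align*}
\int_\RR\mathcal N(x,y)\,dx
&=\sum_it_i\int_\RR\big(H(x+a_iy+b_i)-H(x)\big)dx\\
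&=\sum_it_i(a_iy+b_i).
\end{align*}
The polynomial $Q(y)=6y^2-6y+1$ is orthogonal to $1$ and $y$ on $[0,1]$.
Therefore the nonzero bounded functional
$f\mapsto\int_\Omega f(x,y)Q(y)\,dx\,dy$ on $L^1(\Omega)$ vanishes on every
such $\mathcal N$.
\end{IEEEproof}

\section{Conclusion}

We have reproved the approximation theorem behind the time value model of
Qu and Wang by elementary real analysis. The results are the following.

\begin{itemize}
\item Density in $L^2(\RR\times[0,1])$ follows from two explicit
approximations of an interval, one difference quotient and the Weierstrass
theorem.
\item The same argument lifts density from $L^p(\RR)$ to
$L^p(\RR\times[0,1]^n)$ for any activation function and all $1<p<\infty$.
\item Integrable shallow logistic networks are not dense in
$L^1(\RR\times[0,1])$.
\end{itemize}

The two factors of the strip have separate roles in the proof. The line has
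infinite length, which makes derivatives of compactly supported functions
dense. The interval is bounded, which makes multiplication by $y$ continuous
and polynomials in $y$ dense.

\end{document}
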